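# A conditional gradient homotopy method for algebraic cones: dimension-free complexity without self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based conditional gradient methods are analysed through self-concordance. The self-concordance parameter can grow polynomially with the dimension, even for a single quartic constraint. We introduce a weaker notion of barrier and prove that every proper convex cone whose boundary lies in a hypersurface of degree $k$ has such a barrier with parameter at most $\frac43k^3$, in any dimension.

For packing problems over such a cone, a homotopy method finds a feasible point of normalized accuracy $\varepsilon$ with $O(k^3/\varepsilon^2)$ linear minimizations and barrier gradients. Other problems incur two conditioning parameters. As a consequence, sums in the cone have sparsifiers with $O(k^3/\varepsilon^2)$ terms.

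The general barrier is not explicit. For packing problems with $m$ convex polynomial constraints of degree $k$, an explicit barrier gives $O(mk^2/\varepsilon^2)$, which is optimal among methods that output convex combinations of oracle answers. Finally, under a weak oracle and for small margins, the new parameter determines the best rate of feasible conditional gradient methods up to absolute constants, on every proper cone where it exceeds 24.

## 1 Introduction

We study the problem
$$\min_x\ g(x)\quad\text{s.t.}\quad x\in\mathsf X,\quad \mathcal P(x)\in\mathsf K. \tag{P}$$
Here $g$ is convex, $\mathcal P$ is affine, and $\mathsf K$ is a closed convex cone with nonempty interior. The compact convex set $\mathsf X$ is accessed through a linear minimization oracle (LMO). We write $a\preceq b$ for $b-a\in\mathsf K$.

Dvurechensky, Iommazzo, Shtern and Staudigl [1] solve (P) by applying conditional gradient (CndG) steps to a barrier potential, so that all iterates are feasible. Their complexity bound is proportional to the parameter $\nu$ of a self-concordant barrier for $\mathsf K$. That parameter was designed for Newton's method. We ask which property of the cone a CndG method needs, and which cones have it.

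**Example 1.1 (Packing and covering).** Let $e\in\operatorname{int}\mathsf K$, and let $\mathcal M$ be linear with $\mathcal M(\mathsf X)\subseteq\mathsf K$. A packing problem has $0\in\mathsf X$ and $\mathcal P(x)=e-\mathcal Mx$. A covering problem has $\mathcal P(x)=\mathcal Mx-e$. The packing and covering semidefinite programs of [1] are of these types.

**Example 1.2 (Convex polynomial constraints).** Let $\varphi$ be a convex polynomial that takes a negative value. The constraint $\varphi(x)\le0$ says that $(1,x)$ belongs to
$$\mathsf K_\varphi:=\operatorname{cl}\{(\tau,v):\tau>0,\ \varphi(v/\tau)<0\}.$$
Bounds on even moments and on even Schatten norms have this form. Already for $\varphi(v)=\sum_{i=1}^nv_i^4-1$, every self-concordant barrier has $\nu\ge n^{1/4}/3$ (Example 3.1).

**Example 1.3 (Sparsification).** Given $a_1,\dots,a_N\in\mathsf K$ with sum $e\in\operatorname{int}\mathsf K$, one seeks sparse weights $w\ge0$ such that $(1-\varepsilon)e\preceq\sum_iw_ia_i\preceq e$. For the semidefinite cone this is spectral sparsification [2].

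**Our approach.** We keep convexity and logarithmic homogeneity of the barrier $f$. In place of self-concordance, we require that $e^{-f}$ be convex along lines whose direction lies in $\mathsf K$. We call such an $f$ an *order barrier*.

Suppose that a polynomial $p$ vanishes on the boundary of $\mathsf K$. The function $-\log|p|$ may be nonconvex and may have poles inside the cone, so we pass to its convex envelope. Each point where the envelope touches $-\log|p|$ maximizes $|p|$ over a base of the cone. At such a point, Markov's inequalities bound the curvature in terms of the degree alone.

**Comparison to the literature.** Our double loop follows [1], which builds on Zhao and Freund [3]. Width-independent logarithmic potentials go back to Grigoriadis and Khachiyan [4]; see [5] for semidefinite programs. The multiplicative slack in our oracle query is borrowed from mixed packing and covering [6].

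Güler [7] proved that $\nu\le k$ for the cone of a *hyperbolic* polynomial of degree $k$. Saunderson [8] obtained sparsifiers of size $O(k/\varepsilon^2)$ for these cones, and of size $O(\nu^2/\varepsilon^2)$ in general. The best general bound known to us is $O(\nu/\varepsilon^2)$; see Friedland [9] and the theorem of Liu reported there. By Example 1.2, no bound of this kind controls sparsifier size by the degree. For $\ell_q$ balls, dimension-free approximate Carathéodory theorems are known [10].

Convex envelopes are known to inherit smoothness [11], an idea also used in renorming theory [12]. Our use of Markov's inequality resembles that of Nisan and Szegedy [13]. Our converse theorem adapts Pisier's martingale construction [14], which also underlies the universality of mirror descent [15].

**Main Results.**

- Every proper cone whose boundary lies in a hypersurface of degree $k$ has an order barrier with parameter $\theta\le\frac43k^3$ (Theorem 3.3). We give no efficient way to evaluate it. For $\mathsf K_\varphi$ with $\deg\varphi\le k$, an explicit barrier has $\theta=k^2+1$ (Theorem 3.4).
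- Given an order barrier, problem (P) is solved with $O(\theta\kappa^2(\log W+\Omega^2/\varepsilon^2))$ LMO calls (Theorem 3.2). Here $\Omega$ is the initial value of the nonnegative objective. The conditioning parameters $\kappa$ and $W$ equal one for packing problems.
- For packing problems with $m$ convex polynomial constraints, the resulting bound is optimal among methods that output convex combinations of oracle answers (Proposition 3.5).
- Proper cones with boundary of degree $k$ have sparsifiers of size $O(k^3/\varepsilon^2)$ (Corollary 4.1).
- Order barriers are necessary under a weak LMO. If the optimal parameter $\theta(\mathsf K)$ of a proper cone exceeds 24, then the best linear rate of feasible CndG methods at small margin $\gamma$ is of order $\gamma^2/\theta(\mathsf K)$ (Theorem 4.2).

**Organization of the paper.** Section 2 defines order barriers. Section 3 presents the method and the barriers for algebraic cones. Section 4 treats sparsification and weak oracles. The proofs are in Section 5, except for that of the converse theorem, which is in Appendix A.

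## 2 Notation and Preliminaries

The cone $\mathsf K$ lies in a Euclidean space $\mathsf H$, and $\mathsf K^*$ is its dual cone. We call $\mathsf K$ *proper* if it also contains no line.

We use the inequalities of A. and V. Markov [16]. If a real polynomial $r$ of degree at most $k$ satisfies $|r|\le1$ on an interval of length $l$, then on that interval
$$|r'|\le\frac{2k^2}{l},\qquad |r''|\le\frac{4k^2(k^2-1)}{3l^2}. \tag{2.1}$$

### 2.1 Order Barriers

Let $\theta>0$. A convex function $f:\operatorname{int}\mathsf K\to\mathbb R$ is *$\theta$-logarithmically homogeneous* if $f(\lambda u)=f(u)-\theta\log\lambda$ for all $\lambda>0$. In that case every $y\in-\partial f(u)$ satisfies
$$\langle y,u\rangle=\theta,\qquad y\in\mathsf K^*. \tag{2.2}$$
The first relation follows by differentiating along the ray through $u$. For the second, take $a\in\operatorname{int}\mathsf K$, divide $f(\lambda a)\ge f(u)-\langle y,\lambda a-u\rangle$ by $\lambda$, and let $\lambda\to\infty$. In particular, $f$ is nonincreasing with respect to $\preceq$. We set $f=+\infty$ outside $\operatorname{int}\mathsf K$.

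**Definition 2.1.** A convex, $\theta$-logarithmically homogeneous function $f$ is a *$\theta$-order barrier* if $s\mapsto e^{-f(u+sa)}$ is convex on $\mathbb R$ for all $u\in\mathsf H$ and $a\in\mathsf K$. The infimum of the possible $\theta$ is denoted by $\theta(\mathsf K)$.

Taking $a=u$ shows that $\theta\ge1$. Products of nonnegative nondecreasing convex functions are convex. Hence the sum of order barriers for several cones is an order barrier for their Cartesian product, and the parameters add.

**Lemma 2.2.** *An order barrier is differentiable on $\operatorname{int}\mathsf K$. Let $y=-f'(u)$ and $a,b\in\mathsf K$ with $\langle y,a+b\rangle\le\frac14$. Then $u+a-b\in\operatorname{int}\mathsf K$ and*
$$f(u+a-b)\le f(u)-\langle y,a-b\rangle+2\langle y,a+b\rangle^2. \tag{2.3}$$

*Proof.* Along a direction in $\mathsf K$, both $f$ and $e^{-f}$ are convex, so the one-sided derivatives of $f$ agree. These directions span $\mathsf H$, and therefore the convex function $f$ is differentiable. The tangent inequality for $e^{-f}$ gives
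$$f(u+sa)\le f(u)-\log(1+s\langle y,a\rangle)\qquad\text{whenever }s\langle y,a\rangle>-1. \tag{2.4}$$
Apply this at $u+2a$ and at $u-2b$, use $-\log(1+w)\le-w+w^2$ for $w\ge-\frac12$, and average. ∎

**Lemma 2.3.** *Let $f$ be convex and $\theta$-logarithmically homogeneous.*

*(a) Suppose that $f$ is $C^2$, tends to $+\infty$ at the boundary, and satisfies $f''(u)[a,a]\le(f'(u)[a])^2$ for all $u\in\operatorname{int}\mathsf K$ and $a\in\mathsf K$. Then $f$ is a $\theta$-order barrier.*

*(b) Let $c,M>0$. Suppose that each $u\in\operatorname{int}\mathsf K$ has some $y\in-\partial f(u)$ with the following two properties for all $a\in\mathsf K$:*

1. *If $\langle y,a\rangle\le c$, then $u-a\in\mathsf K$.*
2. *$f(u+sa)\le f(u)-s\langle y,a\rangle+\frac M2s^2\langle y,a\rangle^2+o(s^2)$ as $s\to0$.*

*Then $Mf$ is an $M\theta$-order barrier.*

*Proof.* A line $u+sa$ with $a\in\mathsf K$ either misses $\operatorname{int}\mathsf K$ or meets it for $s\in(s_0,\infty)$, where $s_0\ge-\infty$. The exponential is nondecreasing on this interval. It suffices to show that it is convex there, and that it tends to zero at $s_0$ when $s_0$ is finite. In case (a) both facts are immediate.

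In case (b), property 2 gives, at every interior point,
$$e^{-Mf(u+sa)}\ge e^{-Mf(u)}\bigl(1+Ms\langle y,a\rangle+o(s^2)\bigr).$$
A continuous function with nonnegative lower symmetric second derivative is convex, by Schwarz's theorem.

The points of the line with $s<s_0$ lie outside $\mathsf K$. By property 1, the function $s\mapsto f(u+sa)$ thus has a subgradient at most $-c/(s-s_0)$ at each $s>s_0$. Integrating shows that it tends to $+\infty$ at $s_0$. ∎

A self-concordant barrier satisfies $f''(u)[a,a]^{1/2}\le-f'(u)[a]$ for $a\in\mathsf K$ [17, Thm. 5.1.14]. So every $\nu$-logarithmically homogeneous self-concordant barrier is a $\nu$-order barrier. In particular, $\theta(\mathsf K)$ is finite for every proper cone.

For $\mathbb R^n_+$ and $\mathbb S^n_+$ nothing is gained. Write the identity as $u=\sum_{i=1}^na_i$ with $a_i\in\mathsf K$ and each $u-a_i$ on the boundary. Then (2.4) forces $\langle y,a_i\rangle\ge1$, so $\theta\ge n$.

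### 2.2 The Optimization Problem

**Assumption 1.** A point $x^0\in\mathsf X$ with $\mathcal P(x^0)\in\operatorname{int}\mathsf K$ is given. The function $g$ is convex, continuous and nonnegative on $\mathsf X$, and $\Omega:=g(x^0)>0$.

**Assumption 2.** As in [1], the LMO minimizes $g(s)+\langle c,s\rangle$ over $\mathsf X$ for any $c$. Gradients of a $\theta$-order barrier $f$ for $\mathsf K$ are available.

**Assumption 3.** We are given affine maps $\mathcal A,\mathcal B$ that send $\mathsf X$ into $\mathsf K$ and satisfy $\mathcal P=\mathcal A-\mathcal B$. The numbers $\kappa,W\ge1$ satisfy
$$\mathcal B(x)\preceq\kappa\mathcal P(x^0),\qquad\mathcal P(x)\preceq W\mathcal P(x^0)\qquad\text{for all feasible }x.$$

Nonnegativity of $g$ can be arranged by subtracting $\min_{\mathsf X}g$. Assumption 3 can always be met with $\mathcal B\equiv\kappa\mathcal P(x^0)$ and large $\kappa,W$. The examples admit better values.

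- For packing, $x^0=0$, $\mathcal A\equiv e$ and $\mathcal B=\mathcal M$ give $\kappa=W=1$.
- For covering with $\mathcal Mx^0\succeq2e$, the choice $\mathcal B\equiv e$ gives $\kappa=1$.
- In Example 1.2, suppose that $\mathsf X$ lies in the $\kappa$-fold dilate of $\{\varphi\le0\}$ about $x^0$. Then $\mathcal B\equiv(\kappa-1)(1,x^0)$ is admissible.

Let $\mathrm{Opt}$ be the optimal value of (P). An *$\varepsilon$-solution* is a feasible point $x$ with $g(x)\le\mathrm{Opt}+\varepsilon$.

**Remark 2.1.** Some parameter like $\kappa$ is unavoidable. Take $\mathsf X=\{x\in\mathbb R^n_+:\mathbf 1^\top x\le1\}$, $x^0=0$ and $g(x)=1-\mathbf 1^\top x$, and impose
$$\|x-(\mathbf 1^\top x)\mathbf 1/n\|_2\le n^{-1/2}.$$
Then $\nu=2$, $0\le g\le1$ and $\mathrm{Opt}=0$. A $\frac12$-solution with $N$ nonzero entries satisfies $\frac14(\frac1N-\frac1n)\le\frac1n$, so it uses at least $n/5$ vertices. The bound stated in [1] has no such parameter and therefore needs an additional hypothesis. Its Lemma 5.1 relies on an estimate from [3] that requires $\mathcal P(s)\in\mathsf K$ for the oracle answer $s$.

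## 3 Algorithm

### 3.1 The CndG Solver

For $t>0$, define the potential $V_t(x):=tg(x)+f(\mathcal P(x))$. Given a *margin* $\gamma\in(0,1]$ and a multiplier $y$, the LMO is applied to
$$L(s):=(1+\gamma)\bigl(tg(s)+\langle y,\mathcal B(s)\rangle\bigr)-\langle y,\mathcal A(s)\rangle. \tag{3.1}$$

> **Algorithm 1:** $\mathtt{CG}(x,t,\gamma)$. Repeat:
> 1. Set $y=-f'(\mathcal P(x))$ and compute $s\in\operatorname{argmin}_{\mathsf X}L$.
> 2. If $tg(x)\le L(s)+2\theta$, return $x$.
> 3. Set $D=\theta+tg(s)+\langle y,\mathcal A(s)+\mathcal B(s)\rangle$ and update $x\leftarrow x+\frac{\gamma}{12D}(s-x)$.

**Proposition 3.1.** *Each update keeps $x\in\mathsf X$ and $\mathcal P(x)\in\operatorname{int}\mathsf K$, and lowers $V_t$ by at least $\gamma^2/72$. This holds for any $s\in\mathsf X$ that fails the test in step 2.*

### 3.2 Updating the Homotopy Parameter

> **Algorithm 2:** $\mathtt{Homotopy}$. Start from $x=x^0$. For $i=0,1,\dots$, set $t_i=2^i\theta/\Omega$ and $x\leftarrow\mathtt{CG}(x,t_i,\gamma_i)$.

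**Theorem 3.2.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le\Omega$, and set $\gamma_i=2^{-i-1}/\kappa$. Stage $\lceil\log_2(6\Omega/\varepsilon)\rceil$ returns an $\varepsilon$-solution. The total number of LMO calls and barrier gradients up to that point is*
$$O\left(\theta\kappa^2\Bigl(\log W+\frac{\Omega^2}{\varepsilon^2}\Bigr)\right).$$

### 3.3 Choosing the Barrier

The next theorem is our main result.

**Theorem 3.3.** *Let $\mathsf K$ be a proper cone. If a nonzero polynomial of degree at most $k$ vanishes on $\partial\mathsf K$, then $\theta(\mathsf K)\le\frac43k^3$.*

The polynomial may be reducible, and it may change sign inside $\mathsf K$. The theorem therefore covers every proper cone defined by a Boolean combination of polynomial inequalities, with $k$ the sum of their degrees.

Under a convexity hypothesis, the barrier is explicit and the exponent improves.

**Theorem 3.4.** *Let $p$ be a homogeneous polynomial of degree $k\ge1$ that vanishes on $\partial\mathsf K$ and is positive and log-concave on $\operatorname{int}\mathsf K$. Then $-\frac\theta k\log p$ is a $\theta$-order barrier for $\theta=(k-1)^2+1$.*

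*In particular, if $\varphi$ is as in Example 1.2 and $\deg\varphi\le k$, then*
$$f(\tau,v)=-\frac{k^2+1}{k+1}\log\bigl(-\tau^{k+1}\varphi(v/\tau)\bigr)$$
*is a $(k^2+1)$-order barrier for $\mathsf K_\varphi$.*

For $m$ such constraints we obtain $\theta=m(k^2+1)$. The barrier gradient then needs one value and one gradient of each polynomial.

**Example 3.1 (Norm cones).** Let $q\ge2$ and $\mathsf K=\{(\tau,v)\in\mathbb R\times\mathbb R^n:\|v\|_q\le\tau\}$. The function
$$\tau^q-\|v\|_q^q=\tau^{q-1}\bigl(\tau-\|v\|_q^q/\tau^{q-1}\bigr)$$
is log-concave on $\operatorname{int}\mathsf K$. By Hölder's inequality, its second derivative along $(\sigma,w)\in\mathsf K$ is
$$q(q-1)\Bigl(\tau^{q-2}\sigma^2-\sum_i|v_i|^{q-2}w_i^2\Bigr)\ge0.$$
Hence $\theta(\mathsf K)\le q$.

In contrast, a $\nu$-self-concordant barrier, restricted to $\tau=1$, yields an ellipsoid that approximates the $\ell_q$ ball within a factor $\nu+2\sqrt\nu\le3\nu$ [17, Thm. 5.3.9]. The Banach–Mazur distance from $\ell_q^n$ to $\ell_2^n$ is $n^{1/2-1/q}$, so $\nu\ge n^{1/2-1/q}/3$.

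For packing problems with $\Omega=1$, Theorems 3.2 and 3.4 give $O(mk^2/\varepsilon^2)$ calls. This is sharp.

**Proposition 3.5.** *Let $k\ge2$ be even, $m\ge1$ and $0<\varepsilon\le\frac18$. There are a convex polynomial $\varphi$ of degree $k$ and a packing problem over $\mathsf K_\varphi^m$, with $\Omega=1$ and $\mathsf X$ a simplex, in which every $\varepsilon$-solution puts positive weight on at least $mk^2/(256\varepsilon^2)$ nonzero vertices.*

If the LMO returns vertices, then any method that outputs a convex combination of $x^0=0$ and oracle answers needs that many calls.

## 4 Modifications and Extensions

### 4.1 Sparsification

**Corollary 4.1.** *For $0<\varepsilon<1$, the problem in Example 1.3 has a solution with $O(\theta(\mathsf K)/\varepsilon^2)$ nonzero weights. Thus $O(k^3/\varepsilon^2)$ weights suffice for the cones of Theorem 3.3, and $O(k^2/\varepsilon^2)$ suffice for those of Theorem 3.4. The latter order is optimal.*

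*Proof.* Use the cone $\mathsf K\times\mathsf K$, the objective $g(w,\sigma)=\sigma$, and
$$\mathsf X=\{(w,\sigma):w\ge0,\ \mathbf 1^\top w\le N,\ 0\le\sigma\le2\},$$
$$\mathcal A=\Bigl(\sigma e+\sum_iw_ia_i,\ e\Bigr),\qquad\mathcal B=\Bigl(e,\ \sum_iw_ia_i\Bigr).$$
Feasibility means $(1-\sigma)e\preceq\sum_iw_ia_i\preceq e$, so $\mathrm{Opt}=0$. With $x^0=(0,2)$ we have $\mathcal P(x^0)=(e,e)$, $\kappa=1$ and $W=\Omega=2$. Each vertex of $\mathsf X$ has at most one nonzero weight, so Theorem 3.2 gives the bound. Optimality follows from the construction in Section 5.5 with $m=1$. ∎

### 4.2 Algorithm with a weak LMO

Fix $\gamma\in(0,1]$, and assume that the tightened problem
$$\mathrm{Opt}(\gamma):=\min\{g(x):x\in\mathsf X,\ \mathcal A(x)\succeq(1+\gamma)\mathcal B(x)\}$$
is feasible. On a query $(t,y)\in\mathbb R_+\times\mathsf K^*$, a *weak LMO* may return any $s\in\mathsf X$ with
$$L(s)\le(1+\gamma)\,t\,\mathrm{Opt}(\gamma).$$
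An exact LMO qualifies, by weak duality. Oracles of this kind are customary for multiplicative weights methods [18].

A *feasible CndG method* makes updates $x^{j+1}=x^j+\eta_j(s^j-x^j)$, where $s^j$ is the latest oracle answer and $\eta_j\in[0,1]$. It must keep every $x^j$ feasible. Its queries and step sizes may be randomized and may depend on the whole history. It need not use any barrier.

**Theorem 4.2.**

*(a) Let Assumptions 1–3 hold with a weak LMO, and let $0<\varepsilon\le\Omega$. Algorithm 2 with $\gamma_i\equiv\gamma$ reaches a feasible point with $g(x)\le(1+\gamma)\mathrm{Opt}(\gamma)+\varepsilon$ within $O(\theta\gamma^{-2}\log(2W\Omega/\varepsilon))$ calls.*

*(b) Let $\mathsf K$ be proper with $\theta(\mathsf K)>24$, and let $\gamma$ be sufficiently small, depending on $\mathsf K$. There are an instance over $\mathsf K$ with $\mathrm{Opt}(\gamma)=0$ and a randomized weak LMO for which every feasible CndG method satisfies, almost surely,*
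$$\limsup_{j\to\infty}\frac1j\log\frac1{g(x^j)}\le\frac{1600\,\gamma^2}{\theta(\mathsf K)}.$$

The two parts give the same linear rate up to an absolute constant. Part (b) makes no claim about exact oracles, or about methods that reuse stored answers.

## 5 Complexity Analysis

### 5.1 Proof of Proposition 3.1

Put
$$\alpha=\langle y,\mathcal A(s)\rangle,\qquad\beta=tg(s)+\langle y,\mathcal B(s)\rangle,\qquad G=tg(x)+\alpha-\beta-\theta.$$
Both $\alpha$ and $\beta$ are nonnegative. Failure of the stopping test means that $G>\theta+\gamma\beta$. Since $g(x)\ge0$,
$$D=\alpha+\beta+\theta\le G+2(\beta+\theta)\le3G/\gamma.$$

The step size $\eta=\gamma/(12D)$ is less than one, because $D\ge\theta\ge1$. Apply (2.3) with $u=\mathcal P(x)$, $a=\eta\mathcal A(s)$ and $b=\eta(\mathcal B(s)+u)$. Here $\langle y,a+b\rangle\le\eta D=\gamma/12$. The new point $x^+$ is therefore strictly feasible, and convexity of $g$ gives
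$$V_t(x^+)-V_t(x)\le-\eta G+2(\eta D)^2\le-\frac{\gamma^2}{36}+\frac{\gamma^2}{72}.\qquad∎$$

### 5.2 Analysis of the outer loop

Write $u^0=\mathcal P(x^0)$. By monotonicity and homogeneity, every feasible $x$ satisfies
$$f(\mathcal P(x))\ge f(u^0)-\theta\log W. \tag{5.1}$$

*Proof of Theorem 3.2.* By (5.1), the potential can fall by at most $\theta(1+\log W)$ in stage $0$.

Consider the end of stage $i$, with current values $x,y,t,\gamma$. The schedule gives
$$\gamma\kappa\le\tfrac12,\qquad\theta\le t\Omega,\qquad\gamma\kappa t\Omega=\theta/2.$$
For every feasible $z$, the stopping test and Assumption 3 yield
$$tg(x)-2\theta\le L(z)\le(1+\gamma)tg(z)+\gamma\kappa\langle y,u^0\rangle-\langle y,\mathcal P(z)\rangle.$$
Taking $z=x^0$ shows that $\langle y,u^0\rangle\le7t\Omega$. Substituting this back,
$$tg(x)+\langle y,\mathcal P(z)\rangle\le(1+\gamma)tg(z)+\tfrac{11}2\theta. \tag{5.2}$$
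For an optimal $z$ we obtain
$$g(x)\le(1+\gamma)\mathrm{Opt}+\frac{11\theta}{2t}\le\mathrm{Opt}+6\cdot2^{-i}\Omega. \tag{5.3}$$
This proves the claim about accuracy.

For strictly feasible $z$, convexity of $f$ together with (5.2) and (5.3) gives
$$\begin{aligned}
V_{2t}(x)-V_{2t}(z)&\le2t(g(x)-g(z))+\langle y,\mathcal P(z)\rangle-\theta\\
&\le tg(x)-(1-\gamma)tg(z)+\tfrac92\theta\\
&\le2\gamma t\,\mathrm{Opt}+10\theta\ \le\ 11\theta.
\end{aligned}$$
By Proposition 3.1, stage $0$ makes $O(\theta\kappa^2(1+\log W))$ calls, and stage $i\ge1$ makes $O(\theta\kappa^24^i)$ calls. Summing over the stages completes the proof. ∎

*Proof of Theorem 4.2(a).* Put $\ell=(1+\gamma)\mathrm{Opt}(\gamma)$ and
$$\Psi=t(g(x)-\ell)+f(\mathcal P(x))-f(u^0).$$
Consider the run for as long as all iterates satisfy $g(x)>\ell+\varepsilon$. Initially $\Psi\le\theta$, and by (5.1) we always have $\Psi\ge-\theta\log W$.

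A stage ends only if $t(g(x)-\ell)\le2\theta$. Hence at most $I=2+\log_2(\Omega/\varepsilon)$ stages end, and each doubling of $t$ raises $\Psi$ by at most $2\theta$. By Proposition 3.1, there are at most $72\theta\gamma^{-2}(1+2I+\log W)$ updates. ∎

### 5.3 Proof of Theorem 3.3

Since $\partial\mathsf K$ is a cone, every homogeneous component of the given polynomial vanishes on it. We may thus assume that the polynomial $p$ is homogeneous of degree $k\ge1$. Let $f_0=-\log|p|$ on $\mathsf K$ and $f_0=+\infty$ elsewhere, and define
$$F(y)=\sup_v\{-\langle y,v\rangle-f_0(v)\},\qquad f(u)=\sup_y\{-\langle y,u\rangle-F(y)\}.$$
So $f$ is the closed convex envelope of $f_0$. We verify the hypotheses of Lemma 2.3(b).

**Step 1: the domain of $F$ is $\operatorname{int}\mathsf K^*$.** If $y\in\operatorname{int}\mathsf K^*$, then $|p(v)|e^{-\langle y,v\rangle}$ tends to zero at infinity in $\mathsf K$, locally uniformly in $y$. Hence $F(y)$ is finite, and the set $S(y)$ of maximizers is nonempty and compact.

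Otherwise there is $a\in\mathsf K\setminus\{0\}$ with $\langle y,a\rangle\le0$. Choose $v\in\operatorname{int}\mathsf K$ with $p(v)\ne0$. As $\mathsf K$ contains no line, the line $v+sa$ meets $\partial\mathsf K$. The polynomial $s\mapsto p(v+sa)$ therefore has a root and is nonconstant. Letting $s\to+\infty$ gives $F(y)=+\infty$.

**Step 2: contact points.** By Step 1, $f$ has an affine minorant. It is finite on $\operatorname{int}\mathsf K$, because $f_0$ is finite on a dense subset of $\mathsf K$. It inherits $k$-logarithmic homogeneity from $f_0$.

Let $u\in\operatorname{int}\mathsf K$ and $y\in-\partial f(u)$. Then $-u\in\partial F(y)$, so $y\in\operatorname{int}\mathsf K^*$. Near $y$, the supremum defining $F$ can be restricted to a compact set on which $p\neq0$. Danskin's theorem gives $\partial F(y)=-\operatorname{conv}S(y)$. Hence $u=\sum_j\lambda_jv_j$ is a finite convex combination of points $v_j\in S(y)$, and
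$$f(u)=-\langle y,u\rangle-F(y)=\sum_j\lambda_jf_0(v_j),\qquad f(u+sa)\le\sum_j\lambda_jf_0(v_j+sa). \tag{5.4}$$

**Step 3: estimates at a contact point.** Let $v\in S(y)$. Then $p(v)\ne0$, so $v\in\operatorname{int}\mathsf K$. Maximizing along the ray through $v$ shows that $\langle y,v\rangle=k$. Consequently $v$ maximizes $|p|$ over the compact base
$$\mathsf Q=\{w\in\mathsf K:\langle y,w\rangle=k\}.$$
For $a\in\mathsf Q$, put
$$r(\tau)=p\bigl((1-\tau)v+\tau a\bigr)/p(v).$$
This polynomial has degree at most $k$ and satisfies $r(0)=1$ and $r'(0)=0$.

Suppose $a\ne v$, and extend the segment from $a$ through $v$ until it meets $\partial\mathsf K$, at $\tau=-\tau_0<0$. Then $|r|\le1$ on $[-\tau_0,1]$ and $r(-\tau_0)=0$. The first inequality in (2.1) gives $1\le2k^2\tau_0/(1+\tau_0)$. Since $v-\frac{\tau_0}{1+\tau_0}a\in\mathsf K$, it follows that
$$v-\frac{a}{2k^2}\in\mathsf K. \tag{5.5}$$
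This also holds when $a=v$.

By homogeneity, $p(v+sa)=p(v)(1+s)^k\,r(s/(1+s))$. Therefore
$$f_0(v+sa)=f_0(v)-ks+\tfrac12\bigl(k-r''(0)\bigr)s^2+o(s^2). \tag{5.6}$$
The second inequality in (2.1), applied on $[0,1]$, gives
$$k-r''(0)\le k+\tfrac43k^2(k^2-1)\le\tfrac43k^2\langle y,a\rangle^2.$$

**Step 4: averaging.** All the points $v_j$ share the multiplier $y$, and hence the base $\mathsf Q$. Every nonzero element of $\mathsf K$ is a positive multiple of a point of $\mathsf Q$. Averaging (5.5) gives property 1 of Lemma 2.3(b) with $c=1/(2k)$. Relations (5.4) and (5.6) give property 2 with $M=\frac43k^2$. Thus $Mf$ is an order barrier with parameter $\frac43k^3$. ∎

### 5.4 Proof of Theorem 3.4

The function $h=p^{1/k}$ is positive, quasiconcave and homogeneous of degree one on $\operatorname{int}\mathsf K$, so it is concave. By (2.2) it is nondecreasing.

Fix $u,a\in\operatorname{int}\mathsf K$, and scale $a$ so that $h'(u)[a]=h(u)$. Equivalently, $p'(u)[a]=kp(u)$. For $w_\tau=(1-\tau)u+\tau a$ with $0\le\tau<1$, we have
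$$h(w_\tau)\le h(u),\qquad0\le h'(w_\tau)[a]\le h(u).$$
The first inequality is the tangent bound at $u$. The second holds because $h'$ is homogeneous of degree zero and $h$ is concave along $u+sa$.

Since $p'=kh^{k-1}h'$, the polynomial
$$r(\tau)=\frac{p'(w_\tau)[a]}{kp(u)}$$
maps $[0,1]$ into $[0,1]$. Its degree is at most $k-1$. Applying (2.1) to $2r-1$ and using Euler's identity,
$$-(k-1)^2\le r'(0)=\frac{p''(u)[a,a]}{kp(u)}-(k-1).$$
For $f=-\frac\theta k\log p$ we conclude that
$$f''(u)[a,a]=\frac\theta k\Bigl(k^2-\frac{p''(u)[a,a]}{p(u)}\Bigr)\le\theta\bigl(1+(k-1)^2\bigr)=\theta^2=(f'(u)[a])^2.$$
By scaling and continuity, the inequality between the outer terms holds for all $a\in\mathsf K$. Lemma 2.3(a) applies.

For $\mathsf K_\varphi$, use the polynomial $p=\tau^k\cdot(-\tau\varphi(v/\tau))$, of degree $k+1$. It vanishes on the boundary, including the part where $\tau=0$. It is log-concave because the perspective of $\varphi$ is convex. ∎

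### 5.5 Proof of Proposition 3.5

Let $P_i$ be the Legendre polynomials, let $l=k/2$, and put
$$r(w)=\frac1l\sum_{i=0}^{l-1}(2i+1)P_i(1-2w).$$
Orthogonality gives $\int_0^1r^2=1$. Since $P_i\ge1$ on $[1,\infty)$, we have $r(w)\ge l$ for $w\le0$.

Define $\psi$ by $\psi''=r^2$ and $\psi(0)=\psi'(0)=0$. It is a convex polynomial of degree $k$, and
$$\psi(1)<1,\qquad\psi(w)\ge\frac{k^2}8(w_-)^2,\qquad\text{where }w_-=\max\{-w,0\}.$$
Take $n\ge k^2/\varepsilon^2$ and $\varphi(v)=\sum_{i=1}^n\psi(v_i)-1$. Every $(\tau,v)\in\mathsf K_\varphi$ then satisfies
$$\tau\ge0,\qquad k^2\|v_-\|_2^2\le8\tau^2. \tag{5.7}$$

Let $\mathbf e_i$ be the unit vectors of $\mathbb R^n$. The points $a_i=(1,\mathbf e_i)$ lie in $\operatorname{int}\mathsf K_\varphi$, and so does their mean $e$. Consider the packing problem with
$$\mathsf X=\Bigl\{x\in\mathbb R_+^{m\times n}:\sum_{j,i}x_{ji}\le m\Bigr\},\qquad g(x)=1-\frac1m\sum_{j,i}x_{ji},\qquad\mathcal P_j(x)=e-\sum_ix_{ji}a_i.$$
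The choice $x_{ji}=1/n$ shows that $\mathrm{Opt}=0$.

In an $\varepsilon$-solution, the nonnegative numbers $\tau_j=1-\sum_ix_{ji}$ have mean at most $\varepsilon$. So at least $m/2$ of them are at most $2\varepsilon$. Fix such a row $j$, let $N$ be its number of nonzero entries, and put $v_i=1/n-x_{ji}$.

If $N\le n/4$, then $\|v_-\|_1\ge1-2\varepsilon-N/n\ge\frac12$, and hence $\|v_-\|_2^2\ge1/(4N)$. By (5.7), $N\ge k^2/(128\varepsilon^2)$. If $N>n/4$, the same bound holds by the choice of $n$. Summing over these rows proves the claim. ∎

## 6 Conclusions

For a proper cone, the degree of the boundary bounds both the LMO complexity of packing problems and the size of sparsifiers, independently of the dimension. Order barriers make this possible, and under a weak oracle they are also necessary.

Two questions remain open. First, Theorem 3.2 and Proposition 3.5 show that $\theta(\mathsf K)$ can be of order $k^2$, while Theorem 3.3 gives order $k^3$. We have closed this gap only under the hypothesis of Theorem 3.4. Second, the convex envelope in Theorem 3.3 may be hard to evaluate, so in full generality our result bounds oracle calls and not running time.

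## A Proof of Theorem 4.2(b)

We first show that a cone without a good order barrier carries a martingale of multipliers that fluctuates much and decays slowly. We then turn this martingale into an oracle.

### A.1 From martingales to barriers

Fix $e\in\operatorname{int}\mathsf K$ and $\bar y\in\operatorname{int}\mathsf K^*$. For $z\in\operatorname{int}\mathsf K^*$, let
$$\mu(z)=\min\{\langle z,a\rangle:a\in\mathsf K,\ \langle\bar y,a\rangle=1\}.$$
This function is positive, concave and homogeneous, and $z-\mu(z)\bar y\in\mathsf K^*$.

For $d\in\mathsf H$, the ratios $\langle d,a\rangle/\langle z,a\rangle$ with $a\in\mathsf K\setminus\{0\}$ fill a compact interval. Let $\operatorname{osc}_z(d)$ be its length, and let $|d|_z$ be the largest absolute value in it.

A *tree* is a finite binary tree labelled by points of $\operatorname{int}\mathsf K^*$, in which the children of a node $z$ are $z\pm d$ for some $d$ with $|d|_z\le\frac12$. Descend from the root by fair coin tosses to a leaf $Z$, and put
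$$\Lambda=-\mathbb E\log\mu(Z),\qquad Q=\mathbb E\sum_{\text{splits on the path}}\operatorname{osc}_z(d)^2.$$
For trees rooted at $\bar y$, Jensen's inequality gives $\Lambda\ge0$.

**Lemma A.1.** *Let $\vartheta>0$. If $Q\le\vartheta\Lambda$ for every tree rooted at $\bar y$, then $\theta(\mathsf K)\le4(\vartheta+3)$.*

*Proof.* Let $F_0(z)$ be the infimum of $\vartheta\Lambda-Q$ over trees rooted at $z$. Then
$$F_0\le-\vartheta\log\mu,\qquad F_0(\bar y)=0,\qquad F_0(\lambda z)=F_0(z)-\vartheta\log\lambda.$$
Joining two trees at a new root shows that, for $|d|_z\le\frac12$,
$$F_0(z)+\operatorname{osc}_z(d)^2\le\tfrac12F_0(z+d)+\tfrac12F_0(z-d).$$
Finiteness therefore spreads from $\bar y$ to all of $\operatorname{int}\mathsf K^*$. Being locally midpoint convex and locally bounded above, $F_0$ is convex.

Now define
$$F(z)=F_0(z)-2\log\langle z,e\rangle+\frac1{\dim\mathsf H}\log\int_{\mathsf K}\exp(-\langle z,a\rangle)\,da.$$
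The last term is convex and $1$-logarithmically homogeneous, and it tends to $+\infty$ at $\partial\mathsf K^*$. Thus $F$ is $(\vartheta+3)$-logarithmically homogeneous.

Let $\xi=\langle d,e\rangle/\langle z,e\rangle$, so that $|d|_z\le|\xi|+\operatorname{osc}_z(d)$. Since $-\log(1-\xi^2)\ge\xi^2$, for $|d|_z\le\frac12$ we get
$$\tfrac12F(z+d)+\tfrac12F(z-d)-F(z)\ge\operatorname{osc}_z(d)^2+\xi^2\ge\tfrac12|d|_z^2. \tag{A.1}$$

Let $f(u)=\sup_z\{-\langle z,u\rangle-F(z)\}$. This function is convex, $(\vartheta+3)$-logarithmically homogeneous, and infinite outside $\mathsf K$. Fix $u\in\operatorname{int}\mathsf K$. On a base of $\mathsf K^*$, the function $F$ is bounded below and tends to $+\infty$ at the boundary. Hence $\Phi=F+\langle\cdot,u\rangle$ has a minimizer $y\in\operatorname{int}\mathsf K^*$, and $y\in-\partial f(u)$.

Put $\rho=|d|_y$. If $\rho\le\frac12$, then $|d/2|_{y+d/2}\in[\frac25\rho,\frac23\rho]$. Applying (A.1) at $y+d/2$ gives $\Phi(y+d)-\Phi(y)\ge\rho^2/8$. Convexity along rays from $y$ extends this to
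$$\Phi(y+d)-\Phi(y)\ge\min\{\rho^2/8,\ \rho/16\}\qquad\text{for all }d.$$

Let $a\in\mathsf K$ and $w=\langle y,a\rangle$, so that $|\langle d,a\rangle|\le\rho w$. For $|s|w\le\frac1{16}$,
$$f(u+sa)\le f(u)-sw+\sup_{\rho\ge0}\bigl(|s|w\rho-\min\{\rho^2/8,\rho/16\}\bigr)\le f(u)-sw+2s^2w^2.$$
In particular, $u+sa\in\mathsf K$. Lemma 2.3(b) applies with $c=\frac1{16}$ and $M=4$. ∎

Take $\vartheta=\theta(\mathsf K)/8$. As $\theta(\mathsf K)>24$, we have $4(\vartheta+3)<\theta(\mathsf K)$. By the lemma, some tree rooted at $\bar y$ has $Q>\vartheta\Lambda$. Fix this tree. Let $\gamma\le1$ be so small that every nonzero oscillation in it is at least $5\gamma$.

### A.2 Construction of the oracle

**The instance.** Let $g,\mathcal A,\mathcal B$ be the three coordinate projections of $\mathbb R\times\mathsf H\times\mathsf H$. Let $\mathsf X$ be the convex hull of $x^0=(1,e,0)$ and all points $(0,a,b)$ with $a,b\in\mathsf K$ and $\langle\bar y,a+b\rangle=1$. Then $\mathrm{Opt}(\gamma)=0$.

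**The hidden state.** The oracle keeps a random state $z$, which runs through the tree in independent rounds.

- At a split $z\pm d$ with $\omega=\operatorname{osc}_z(d)>0$, put $n=\lfloor\omega/(5\gamma)\rfloor\ge\omega/(10\gamma)$. The state performs a simple random walk with increments $\pm d/n$ until it reaches a child. This takes $n^2$ steps on average. We call these steps *counted*.
- A split of oscillation zero is made by a single fair, uncounted step.
- A round that starts from $\lambda\bar y$ uses the tree scaled by $\lambda$. When it ends at $\lambda Z$, the state is reset to $\lambda\mu(Z)\bar y$.

The mean number $S$ of counted steps in a round is finite and at least $Q/(100\gamma^2)$.

**The answers.** Consider a split with $\omega>0$. Choose $a,b\in\mathsf K$ with $\langle z,a\rangle=\langle z,b\rangle=1$ and $\langle d,a-b\rangle=\omega$. For $|\tau|\le1$,
$$\frac{\mathrm d}{\mathrm d\tau}\log\frac{\langle z+\tau d,a\rangle}{\langle z+\tau d,b\rangle}=\frac{\omega}{(1+\tau\langle d,a\rangle)(1+\tau\langle d,b\rangle)}\ge\frac{4\omega}9.$$
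At the two possible successors $z^\pm$ of a counted step, this logarithm therefore differs by at least $8\omega/(9n)\ge4\log(1+\gamma)$. After rescaling $b$, we have
$$\langle z^+,a\rangle\ge(1+\gamma)^2\langle z^+,b\rangle,\qquad\langle z^-,b\rangle\ge(1+\gamma)^2\langle z^-,a\rangle.$$

Let $(t,y)$ be the pending query. If $\langle y,a\rangle\ge\langle y,b\rangle$, designate the successor $z^-$ and the pair $((1+\gamma)a,b)$. Otherwise designate $z^+$ and the pair $((1+\gamma)b,a)$.

The oracle advances its state until a counted step lands on the designated successor. Call that state $z_j$. The oracle answers $s^j=(0,a_j,b_j)$, where $(a_j,b_j)$ is the designated pair, normalized so that $\langle\bar y,a_j+b_j\rangle=1$. By construction,
$$\langle y,a_j\rangle\ge(1+\gamma)\langle y,b_j\rangle,\qquad\langle z_j,b_j\rangle\ge(1+\gamma)\langle z_j,a_j\rangle.$$
The first inequality says that the answer is valid for a weak LMO. The second implies
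$$\langle z_j,a_j-b_j\rangle\le-\frac{\gamma}{2+\gamma}\langle z_j,a_j+b_j\rangle\le-\frac\gamma3\mu(z_j). \tag{A.2}$$

### A.3 The rate

By (A.2), the point $s^j$ is infeasible. A feasible method thus has $\eta_j<1$, and $g(x^{j+1})=(1-\eta_j)g(x^j)>0$. The points $U_j=\mathcal P(x^j)/g(x^j)$ lie in $\mathsf K$ and satisfy
$$U_{j+1}=U_j+\lambda_j(a_j-b_j),\qquad\lambda_j=\frac1{g(x^{j+1})}-\frac1{g(x^j)}\ge0.$$

Follow the quantity
$$\langle z,U_j\rangle+\frac\gamma3\sum_{i<j}\lambda_i\mu(z_i)$$
through all moves of the state $z$ and all updates of the method. It is nonnegative because the iterates are feasible. Random moves preserve its conditional mean. Resets do not increase it, since $Z-\mu(Z)\bar y\in\mathsf K^*$. Updates do not increase it, by (A.2). It is therefore a nonnegative supermartingale, and so $\sup_j\lambda_j\mu(z_j)<\infty$ almost surely.

Each counted step produces an answer with conditional probability $\frac12$. By the strong law of large numbers, $j$ answers take $(2+o(1))j$ counted steps, and hence $(2/S+o(1))j$ rounds.

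Up to a bounded term, $-\log\mu(z_j)$ is the sum of the independent variables $-\log\mu(Z)$ over the completed rounds. Thus $-\log\mu(z_j)=(2\Lambda/S+o(1))j$ almost surely. Since $1/g(x^j)=1+\sum_{i<j}\lambda_i$, we conclude that
$$\limsup_{j\to\infty}\frac1j\log\frac1{g(x^j)}\le\frac{2\Lambda}S\le\frac{200\gamma^2\Lambda}Q\le\frac{1600\,\gamma^2}{\theta(\mathsf K)}.\qquad∎$$
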